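# Relational Marginal Problems with Hard Rules: Realizability and the Role of Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational marginals measured on a domain of size $m$ become realizable on all domain sizes after an adjustment of order $1/m$, as long as no hard rules have to be respected. We determine what happens under an arbitrary finite set of universally quantified hard rules. First, we prove a density version of Ramsey's theorem on universal sentences: in a large example that satisfies the rules, almost every small fragment has arbitrarily large expansions that satisfy them exactly. Second, we deduce that an adjustment of order $m^{-c}$ suffices for binary predicates, and one of order $(\log^{(r-2)} m)^{-c}$ for predicates of arity at most $r$. Here $\log^{(j)}$ is the $j$-fold logarithm and $c>0$ depends on the rules. Third, we show that the number $r-2$ of logarithms is optimal for every $r$. Fourth, we show that the maximum entropy transfers between domain sizes at the same rate, and we bound the error of realizable estimates.

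## Introduction

Statistical relational models, such as Markov logic networks (MLNs, Richardson and Domingos 2006), are often trained on one domain and applied to a much larger one. In general their weights cannot be carried over (Shalizi and Rinaldo 2013). Kuželka, Wang, Davis and Schockaert (2018) proposed to carry over *relational marginals* instead, that is, frequencies of formulas, and to fit a maximum-entropy model to them on the new domain. For this, the marginals must be realizable there. They achieved realizability by making copies of every constant of the training example, which moves the marginals by $O(1/m)$ if the example has $m$ constants.

Relational data also obey *hard rules*: a ranking is a linear order, a relation is functional, certain configurations never occur. Copying constants breaks such rules. Kuželka et al. identified this as a limitation of their theory, and their result on realizability for all domain sizes assumes that there are no hard rules. A better copying procedure cannot remove the difficulty, because some rules have models up to a certain size and none beyond it.

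In this paper, we settle the problem for all finite sets of universal hard rules, up to the value of an exponent. The adjustment needed in the worst case depends on the largest arity of a predicate:

| Arity | Without hard rules | With hard rules |
|---|---|---|
| $2$ | $O(1/m)$ | $m^{-\Theta(1)}$ |
| $3$ | $O(1/m)$ | $(\log m)^{-\Theta(1)}$ |
| $4$ | $O(1/m)$ | $(\log\log m)^{-\Theta(1)}$ |
| $r$ | $O(1/m)$ | $(\log^{(r-2)} m)^{-\Theta(1)}$ |

Thus, for networks and knowledge graphs, hard rules cost only a polynomial increase in the size of the training example. Each further unit of arity costs exactly one exponential.

We proceed by answering four questions:

1. Which examples can be enlarged without breaking the rules? (Section *Admissible Expansions*)
2. How far must marginals move to become realizable on every domain? (Section *Realizability*)
3. Does the maximum entropy transfer along with the marginals? (Section *Max-Entropy Models*)
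4. How accurate can a realizable estimate be? (Section *Estimation*)

*All proofs are given in the appendix.*

## Preliminaries

We fix a finite set of predicates with arities between $1$ and $r$, where $r\ge2$. An *example* $\Upsilon=(\mathcal A,\mathcal C)$ consists of a finite set $\mathcal C$ of constants and a set $\mathcal A$ of ground atoms over them. Its *size* is $|\mathcal C|$. The *fragment* $\Upsilon\langle\mathcal S\rangle$ is its restriction to $\mathcal S\subseteq\mathcal C$.

A *hard rule* is a constant-free sentence $\forall X_1,\dots,X_j:\beta$, where $\beta$ is quantifier-free and may use equality. We fix a finite set $\Phi_0$ of hard rules with at most $v$ variables each, where $v\ge r$. An example satisfies $\Phi_0$ if and only if all its fragments of size at most $v$ do. We write $\Pi_n$ for the set of examples on $[n]=\{1,\dots,n\}$ that satisfy $\Phi_0$.

Let $\Phi=(\alpha_1,\dots,\alpha_h)$ be a list of constant-free formulas. Kuželka et al. (2018) define two kinds of marginals of *width* $k$. In Model A, the marginal of $\alpha_i$ is the fraction of size-$k$ fragments that satisfy it. In Model B, $\alpha_i$ has at most $k$ variables, and its marginal is the fraction of its injective groundings that are true. We write $\sigma(\Upsilon)\in[0,1]^h$ for the vector of marginals. In both models there is a $[0,1]^h$-valued function $\varphi$ such that

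$$\sigma(\Upsilon)=\mathbb E\,\varphi(\omega),\tag{1}$$

where $\omega$ is the example on $[k]$ induced by a uniformly random $k$-tuple of distinct constants of $\Upsilon$. Hence $\sigma(\Upsilon)$ is the average of $\sigma$ over the fragments of any fixed size $s\ge k$. All our results hold for both models.

For $n\ge k$, the *relational marginal polytope* $\mathcal P_n$ is the convex hull of $\{\sigma(\Upsilon):\Upsilon\in\Pi_n\}$. It consists of the marginals realizable by distributions on $\Pi_n$. By (1), these polytopes decrease with $n$. We put

$$\mathcal P_\infty=\bigcap_{n\ge k}\mathcal P_n,\qquad \Delta(m)=\max_{\theta\in\mathcal P_m}\operatorname{dist}(\theta,\mathcal P_\infty),$$

with $\Delta(m)=0$ if $\Pi_m$ is empty. So $\Delta(m)$ is the adjustment that may be needed to make marginals from size $m$ realizable on all sizes. Distances use the maximum norm. A point is in the *$\eta$-interior* of a set if the set contains the ball of radius $\eta$ around it.

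Logarithms are to base 2. We write $\exp_j$ for the $j$-fold iterate of $x\mapsto2^x$, and

$$\rho(m)=\log^{(r-2)}m .$$

For $r=2$, both $\exp_{r-2}$ and $\rho$ are the identity. Unless stated otherwise, constants in bounds depend only on the predicates and on $\Phi_0$.

## Admissible Expansions

The expansion of Kuželka et al. (2018) contains no atom that involves two copies of the same constant. We leave such atoms free, so that they can be chosen to satisfy the rules.

**Definition 1 (Admissible expansion).** An *$l$-level expansion* of $\Upsilon=(\mathcal A,\mathcal C)$ is an example $\Upsilon'$ on $\mathcal C\times[l]$ such that, for every $g:\mathcal C\to[l]$, the map $a\mapsto(a,g(a))$ is an isomorphism from $\Upsilon$ onto a fragment of $\Upsilon'$. The expansion is *admissible* if $\Upsilon'\models\Phi_0$. We call $\Upsilon$ *expandable* if it has admissible expansions of every level.

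**Example 1.** Suppose that $\Phi_0$ makes a binary predicate a strict linear order. Then every model is expandable, since we may order the copies of each constant. Suppose instead that friendship is symmetric and irreflexive, and that no two people have two common friends. Then an example containing even one friendship has no admissible 2-level expansion.

So we cannot expect to expand the training example itself. Our main result shows that we can expand almost all of its small fragments.

**Theorem 1.** *There is a constant $C\ge1$ with the following property. Let $s\ge2$ and $0<\varepsilon\le1$, and let $\Upsilon\models\Phi_0$ have size at least*

$$\exp_{r-2}\big((s/\varepsilon)^C\big).$$

*Then $\Upsilon\langle\mathcal S\rangle$ is expandable for all but at most an $\varepsilon$ fraction of the sets $\mathcal S$ of $s$ constants.*

Ramsey (1930) proved that a large enough model of a universal sentence contains a homogeneous fragment, which extends to models of every size. That fragment may be very atypical, and so it says little about the marginals of $\Upsilon$. Theorem 1 applies to a *random* fragment.

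The proof has two parts. The first removes one unit of arity at the cost of one exponential, while nearly preserving the probability of a given event about random fragments. The second handles the remaining binary case with only polynomial loss.

## Realizability

An expansion of a fragment of size $s$ has marginals within $O(k^2/s)$ of those of the fragment. Averaging over fragments gives the following bound.

**Theorem 2.** *There are constants $c>0$ and $m_0$ such that, for every list $\Phi$ of width $k$ and every $m\ge\max(m_0,k)$,*

$$\Delta(m)\le k^2\rho(m)^{-c}.$$

*Consequently, a point in the $(\eta+k^2\rho(m)^{-c})$-interior of $\mathcal P_m$ is in the $\eta$-interior of $\mathcal P_n$ for every $n\ge k$.*

In the language of extremal combinatorics, Theorem 2 bounds the rate of convergence of every Turán-type problem with finitely many forbidden induced substructures and a linear objective. For graphs, digraphs and their edge-coloured versions, the rate is always polynomial.

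The training example need not satisfy the rules perfectly.

**Proposition 3.** *Let $m\ge\max(m_0,k,v)$. Let $\Upsilon$ be an example of size at least $m$ in which at most an $m^{-v-1}$ fraction of the size-$v$ fragments violate $\Phi_0$. Then $\operatorname{dist}(\sigma(\Upsilon),\mathcal P_\infty)\le\Delta(m)+1/m$.*

Next, we show that none of the logarithms in Theorem 2 can be removed.

**Theorem 4.** *For every $r\ge3$, there are a finite set of hard rules over predicates of arity at most $r$, a list $\Phi$ of width $4$, and a constant $c'>0$ such that $\mathcal P_\infty\neq\emptyset$ and, for all large $m$,*

$$\Delta(m)\ge c'\rho(m)^{-4}.$$

It follows that the number of exponentials in Theorem 1 is also optimal. The formulas of $\Phi$ in our construction use only unary and binary predicates. A single $r$-ary predicate, occurring only in the hard rules, causes the slow convergence.

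For $r=2$, the exponent in Theorem 2 has to depend on the rules.

**Example 2.** Let $\Phi_0$ describe graphs with no $K_{t,t}$ subgraph, where $t\ge2$, and let the only marginal be the edge density. Then $\mathcal P_\infty=\{0\}$ (Kővári, Sós and Turán 1954). The standard random construction with deletions gives $\Delta(m)=\Omega(m^{-2/(t+1)})$.

## Max-Entropy Models

Theorem 2 compares the feasible regions of relational marginal problems on different domains. We now compare their objective values. This takes a further argument, because a fixed expansion has too little entropy. We write $H$ for Shannon entropy and $\sigma(P)$ for the expected marginals under $P$. In this section, constants may also depend on $k$.

**Theorem 5.** *There is a constant $c>0$ such that, for all large $m$, every distribution $P$ on $\Pi_m$ and every $n\ge m$, there is a distribution $P'$ on $\Pi_n$ with*

$$\|\sigma(P')-\sigma(P)\|\le\rho(m)^{-c}\qquad\text{and}\qquad\frac{H(P')}{\binom nr}\ge\frac{H(P)}{\binom mr}-\rho(m)^{-c}.$$

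For $\theta\in\mathcal P_n$, let $\mathcal E_n(\theta)$ be the maximum of $H(P)/\binom nr$ over distributions $P$ on $\Pi_n$ with $\sigma(P)=\theta$. This is the normalized value of the relational marginal problem. For Model B and interior $\theta$, the maximizer is an MLN with hard rules $\Phi_0$ (Kuželka et al. 2018).

**Proposition 6.** *For all large $m$, all $n\ge m$, all $\eta>0$ and all $\theta$ in the $\eta$-interior of $\mathcal P_\infty$,*

$$0\le\mathcal E_m(\theta)-\mathcal E_n(\theta)=O\big(\rho(m)^{-c}/\eta\big).$$

*Moreover, if $\Phi_0$ has models of all sizes, then there is a constant $\pi\ge0$ such that $\log|\Pi_m|=\big(\pi+O(\rho(m)^{-c})\big)\binom mr$.*

## Estimation

We use the learning setting of Kuželka et al. (2018). There is an unknown example $\aleph\models\Phi_0$ of size $n_\aleph$, and we observe a uniformly random fragment $\Upsilon$ of size $m\ge\max(k,2)$. We want an estimate of $\sigma(\aleph)$ that remains realizable on domains larger than $\aleph$.

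**Proposition 7.**

*(i) Suppose that $n_\aleph\ge m_0$, and let $\widehat\theta$ be a point of $\mathcal P_\infty$ nearest to $\sigma(\Upsilon)$. With $c$ as in Theorem 2,*

$$\mathbb E\|\widehat\theta-\sigma(\aleph)\|\le\sqrt{\frac{h}{\lfloor m/k\rfloor}}+k^2\rho(n_\aleph)^{-c}.$$

*(ii) Suppose that $n_\aleph\ge\exp_{r-2}(m^{2C})$, and let $n\ge k$. If $\Upsilon$ is expandable, let $\widehat\theta$ be the marginals of an admissible expansion of size at least $n$. Otherwise, let $\widehat\theta$ be any point of $\mathcal P_n$. Then $\widehat\theta\in\mathcal P_n$ and, for each $i$,*

$$\mathbb E|\widehat\theta_i-\sigma_i(\aleph)|\le\frac1{2\sqrt{\lfloor m/k\rfloor}}+\frac{k^2+2}{2m}.$$

Part (ii) recovers the error rate known without hard rules, provided that the population is large. By Theorem 4, a term like the second one in (i) is unavoidable for estimators with values in $\mathcal P_\infty$, even if they see all of $\aleph$.

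## Related Work

Without hard rules, the bound $\Delta(m)=O(k^2/m)$ of Kuželka et al. (2018) is a finite de Finetti theorem in the style of Diaconis and Freedman (1980); see also Lauritzen, Rinaldo and Sadeghi (2019). Jaeger and Schulte (2020) characterize the marginals that are realizable on all domain sizes by means of exchangeable arrays. Kuželka and Wang (2020) study the complexity of computing the polytope for a given size. With hard rules, compactness shows that $\Delta(m)\to0$, but we know of no earlier general bound on the rate.

The closest combinatorial results are the induced removal lemmas (Alon and Shapira 2008; Rödl and Schacht 2009; Austin and Tao 2010) and their versions for limit objects (Petrov 2013; Coregliano and Razborov 2020). The use of Ramsey's theorem to choose the relations among copies of a point comes from this line of work. Removal lemmas give closeness in edit distance, which is stronger than closeness of marginals, but their bounds are much worse. Already for graphs, the induced removal bound of Conlon and Fox (2012) is a tower whose height grows with $1/\varepsilon$, and no polynomial bound holds even for triangles (Ruzsa and Szemerédi 1978).

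Alon, Balogh, Bollobás and Morris (2011) obtained a polynomial error term for the logarithm of the number of graphs in any hereditary property. Terry (2018) and Falgas-Ravry, O'Connell and Uzzell (2019) determined the leading term for relational structures and coloured graphs, with error $o(m^r)$. Proposition 6 gives an explicit error term for finitely axiomatized properties of any arity. Its proof borrows their device of assigning a set of allowed types to each tuple.

We also use the greedy argument of Erdős and Rado (1952), the convexity argument of Erdős (1964), and the fact that conditioning on a few variables reduces correlations (Montanari 2008; Raghavendra and Tan 2012). The lower bound uses the shift graphs of Erdős and Hajnal (1968), coloured as by Cole and Vishkin (1986).

## Conclusions

Relational marginal problems transfer between domain sizes under any finite set of universal hard rules. For the marginals, the worst-case rate is a negative power of the $(r-2)$-fold logarithm of the domain size, and the entropy transfers at least at such a rate.

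We have not determined the best exponents, and those given by our proofs are too small for practical use. Our lower bound concerns marginals, so the best error term for $\log|\Pi_m|$ alone remains open. It would also be useful to identify the rules of higher arity that still allow a polynomial rate.

## Appendix: Proofs

### Types, blocks and templates

We put a linear order on the constants. For $1\le p\le r$, the *type* $\operatorname{tp}(z)$ of an increasing tuple $z=(z_1,\dots,z_p)$ is the set of true atoms whose set of constants is exactly $\{z_1,\dots,z_p\}$, with each $z_i$ renamed to $i$. An example is the same thing as an assignment of types to these tuples. Let $Q$ be a constant bound on the number of types.

A *block system* is a sequence $V_1<\dots<V_s$ of nonempty sets of constants. A *subsystem* is given by nonempty subsets $X_i\subseteq V_i$. A *transversal* is an element of $V_1\times\dots\times V_s$. For a function $f$ on transversals, $\bar f(X_1,\dots,X_s)$ is its average over $X_1\times\dots\times X_s$. The *pattern* of an increasing tuple is the sequence $b=(b_1\le\dots\le b_p)$ of the indices of the blocks that contain its entries.

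A *template* $T$ assigns a type of $p$-tuples to each pattern of length $p\le r$. It defines an example $T[l]$ on $[s]\times[l]$, ordered lexicographically, in which every tuple with pattern $b$ has type $T(b)$. For $I\subseteq[s]$, let $T_I$ be the restriction of $T$ to patterns with entries in $I$. Every fragment of $T[l]$ of size at most $v$ embeds in $T_I[v]$ for some $I$ with $|I|\le v$. Therefore

$$T[l]\models\Phi_0\text{ for all }l\iff T_I[v]\models\Phi_0\text{ whenever }1\le|I|\le v.\tag{2}$$

We prove Theorem 1 through four lemmas.

### Reducing the arity

The Erdős–Rado argument makes the colour of a tuple independent of its last entry. The next lemma strengthens it in two ways, still at the cost of one exponential. It nearly preserves an arbitrary average, and it removes the last *two* entries when they lie in different blocks.

**Lemma 1.** *There is $C_1=C_1(r)$ such that the following holds for all integers $s,N\ge2$ and $K\ge1$, and all $0<\delta\le1$. Consider a block system with $|V_i|\ge2^{(sKN/\delta)^{C_1}}$ for all $i$. Let $\chi$ colour its increasing tuples of length at most $r$ with at most $2^K$ colours, and let $f$ map its transversals to $[0,1]$.*

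*Then there is a subsystem with $|X_i|=N$ for all $i$ and*

$$\bar f(X_1,\dots,X_s)\ge\bar f(V_1,\dots,V_s)-\delta,$$

*in which two tuples with the same pattern $(b_1,\dots,b_p)$ have the same colour whenever*

*(a) they agree in their first $p-1$ entries, or*

*(b) $p\ge2$, they agree in their first $p-2$ entries, and $b_{p-1}<b_p$.*

*Proof.* We set

$$\eta=\frac{\delta}{3s},\quad D=Ks(sN)^r,\quad G=3DN^2,\quad J=\Big\lceil\frac{2sG}{\eta^2}\Big\rceil,\quad M=2sJ,$$

$$L_0=2^{2DMN},\quad L=\lceil L_0/\eta\rceil,\quad\lambda=(2G+1)s/\eta .$$

Then $\log L\le3DMN$. We choose $C_1$ so that the hypothesis implies $|V_i|\ge2^{s\lambda}L$.

We construct $X_1,\dots,X_s$ in turn. At the start of stage $i$, we have $X_1,\dots,X_{i-1}$, with union $B$, and sets $W_j\subseteq V_j$ for $j\ge i$. Initially $W_j=V_j$. We will find an $N$-set $X\subseteq W_i$, and sets $W'_j\subseteq W_j$ with $|W_j'|\ge2^{-\lambda}|W_j|$ for $j>i$, such that passing to these sets lowers $\bar f$ by at most $3\eta$. In addition, for every increasing tuple $u$ in $B\cup X$, possibly empty, and all $a,a'\in X$ larger than its entries, we will have

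$$\chi(u,a)=\chi(u,a')\quad\text{if }|u|\le r-1,\tag{3}$$

$$\chi(u,a,y)=\chi(u,a',y)\quad\text{if }|u|\le r-2\text{ and }y\in\textstyle\bigcup_{j>i}W_j'.\tag{4}$$

We then put $X_i=X$ and replace each $W_j$ by $W'_j$. This suffices. Indeed, (a) follows from (3) at stage $b_p$, and (b) follows from (4) at stage $b_{p-1}$ together with (a). The size bounds ensure that $|W_i|\ge L$ at stage $i$.

*Step 1: satisfying (4) on a sample.* Let $Y=\prod_{j>i}W_j$, which is a single point if $i=s$. Let $\mathbf y=(y^1,\dots,y^M)$ consist of independent uniform elements of $Y$. Call an $N$-set $X\subseteq W_i$ *good* if it satisfies (3), and satisfies the equation in (4) for every coordinate $y$ of every $y^t$.

Every subset of $W_i$ of size at least $L_0$ contains a good set. To see this, suppose that we have chosen $a_1<\dots<a_t$ and have a pool of larger elements. Classify each $a$ in the pool by all the colours $\chi(u,a)$ and $\chi(u,a,y)$, where $u$ lies in $B\cup\{a_1,\dots,a_t\}$ and $y$ is a sampled coordinate. There are at most $(sN)^r$ choices of $u$, and hence at most $2^{DM}$ classes. Take a largest class, let $a_{t+1}$ be its least element, and keep the rest of that class as the new pool. By induction, the pool has at least $2^{2DM(N-t)}$ elements after $t\le N$ steps. The set $\{a_1,\dots,a_N\}$ is good.

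Now choose a uniformly random $L$-set $U\subseteq W_i$, independently of $\mathbf y$. Remove disjoint good sets from $U$ until fewer than $L_0$ elements remain, using a rule that depends only on $U$ and the set $\{y^1,\dots,y^M\}$. Let $X$ be a uniformly random removed set, and let $x$ be a uniformly random element of $X$. This construction has three properties.

- The removed sets cover all but at most an $\eta$ fraction of $U$. So the law of $(x,\mathbf y)$ is within total variation distance $\eta$ of the uniform law on $W_i\times Y^M$.
- Given $X$, the sequence $\mathbf y$ is exchangeable.
- The mutual information satisfies $I(\mathbf y;X)\le I(\mathbf y;X\mid U)\le N\log L\le GM$.

*Step 2: restoring independence.* For $0\le t<M$, put

$$d_t=\log|Y|-H(y^{t+1}\mid X,y^1,\dots,y^t).$$

These numbers are nonnegative, and they are nondecreasing by exchangeability. Their sum is $I(\mathbf y;X)\le GM$. Since $M=2sJ$, we get $d_{sJ}\le2G$. Hence some $t\in\{0,s,\dots,s(J-1)\}$ satisfies

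$$d_t\le2G,\qquad d_{t+s}-d_t\le2G/J.$$

Let $Z=(X,y^1,\dots,y^t)$. Let $\nu$ be the law of $y^{t+1}$ given $Z$, and let $\nu_j$ be its marginal on $W_j$. Given $Z$, each of $y^{t+1},\dots,y^{t+s}$ has law $\nu$. The expected Kullback–Leibler divergence of their joint law from $\nu^{\otimes s}$ is

$$\sum_{j=0}^{s-1}(d_{t+j}-d_t)\le2sG/J\le\eta^2.$$

By Pinsker's inequality, the expected total variation distance is at most $\eta$.

For $j>i$, let $w_j$ be the $W_j$-coordinate of $y^{t+j}$. Then $w=(w_j)_{j>i}$ is uniform on $Y$, and its law given $Z$ is on average within $\eta$ of $\bigotimes_j\nu_j$. Let $g(x,w)$ be the average of $f(\cdot,x,w)$ over $X_1\times\dots\times X_{i-1}$, and let $f_0$ be the value of $\bar f$ at the start of the stage. Step 1 gives $\mathbb E\,g(x,w)\ge f_0-\eta$. Since $x$ and $w$ are independent given $Z$,

$$\mathbb E_Z\ \mathbb E_{x\in X,\ w'\sim\bigotimes_j\nu_j}\ g(x,w')\ge f_0-2\eta.\tag{5}$$

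Every $y$ in the support of $\nu_j$ occurs as a sampled coordinate in some outcome that produces this $X$. So the equation in (4) holds for $y$.

*Step 3: returning to sets.* The measure $\nu_j$ is a mixture of the uniform distributions on its nonempty level sets $\{y:\nu_j(y)\ge\zeta\}$, where $\zeta>0$. These sets are nested. Given $Z$, draw the sets $W'_j$ independently according to these mixtures. Then (4) holds, and by (5) the new value of $\bar f$ has expectation at least $f_0-2\eta$.

Call a subset of $W_j$ *small* if it has fewer than $2^{-\lambda}|W_j|$ elements. Let $\kappa_j$ be the divergence of $\nu_j$ from the uniform law on $W_j$. By the data-processing inequality, $\mathbb E\,\kappa_j\le d_t\le2G$, and every small set $A$ satisfies $\lambda\nu_j(A)\le\kappa_j+1$. Given $Z$, the probability that $W_j'$ is small is at most the $\nu_j$-measure of the largest small level set. Thus $W'_j$ is small with probability at most $(2G+1)/\lambda=\eta/s$.

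So the event that some $W_j'$ is small has probability at most $\eta$. As $0\le f\le1$, some outcome outside this event has $\bar f\ge f_0-3\eta$. This completes the stage. ∎

For $d\ge2$ and a pattern $b$ of length $p$, define

$$e_d(b)=\begin{cases}p&\text{if }p\le d,\\ d&\text{if }p>d\text{ and }b_d=b_p,\\ d-1&\text{if }p>d\text{ and }b_d<b_p.\end{cases}$$

A block system is *$d$-reduced* if the type of each of its tuples is determined by its pattern $b$ and its first $e_d(b)$ entries. Every block system is $r$-reduced.

**Lemma 2.** *There is an integer $K=O(s^r)$ such that, for $3\le d\le r$ and $N,\delta,f$ as in Lemma 1, the following holds. Every $d$-reduced system with blocks of size at least $2^{(sKN/\delta)^{C_1}}$ has a $(d-1)$-reduced subsystem with blocks of size $N$ on which $\bar f$ is smaller by at most $\delta$.*

*Proof.* For an increasing tuple $u$, let $\chi(u)$ be a list indexed by the patterns $b$ with $e_d(b)=|u|$. Its entry at $b$ is the common type of the tuples that have pattern $b$ and begin with $u$, or a blank if there are none. There are at most $rs^r$ patterns, so $\chi$ has $2^{O(s^r)}$ colours. We apply Lemma 1.

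Let $z,z'$ be tuples of the subsystem with pattern $b$ that agree in their first $e'=e_{d-1}(b)$ entries. Put $e=e_d(b)$. It suffices to show that their prefixes of length $e$ have the same colour. If $e\le e'+1$, this follows from (a). Otherwise $e=d$ and $e'=d-2$. The first equality gives $b_d=b_p$, and the second gives $b_{d-1}<b_p$. Hence $b_{d-1}<b_d$, and (b) applies. ∎

### The binary case

Ramsey's theorem gives every dense set many monochromatic cliques, but their colour may vary from set to set. The next lemma finds a large set in which one colour works for all dense subsets.

**Lemma 3.** *For all $q$ and $v$, there are $R$ and $0<\beta\le1$ with the following property. Let $0<\eta\le1$, and colour the pairs of a set $W$ with $q$ colours, where $|W|\ge R(2/\eta)^q$. Then there are a nonempty $U\subseteq W$ and a colour $\tau$ such that, for every $A\subseteq U$, a uniform element of $U^v$ is a clique of colour $\tau$ on $v$ distinct elements of $A$ with probability at least*

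$$\beta\,(|A|/|U|)^{vq+1}-\eta.$$

*Proof.* Let $R\ge v$ be such that every $R$-set contains a monochromatic $v$-clique. For nonempty $A\subseteq W$, let $\mu_j(A)$ be the fraction of tuples in $A^v$ that are cliques of colour $j$ on distinct elements. Choose a nonempty $U\subseteq W$ maximizing

$$\psi(U)=\frac{|U|}{\prod_{j=1}^q(\mu_j(U)+\eta)}.$$

From $\psi(U)\ge\psi(W)$ we get $|U|\ge(\eta/2)^q|W|\ge R$. Averaging over the $R$-subsets of $U$ gives a colour $\tau$ with

$$\mu_\tau(U)\ge\beta:=\frac{v!}{q\,v^v\binom Rv}.$$

Let $A\subseteq U$ with $|A|=\alpha|U|>0$. Every colour $j$ satisfies $\mu_j(A)+\eta\le\alpha^{-v}(\mu_j(U)+\eta)$. Using this for $j\ne\tau$ in the inequality $\psi(A)\le\psi(U)$, we obtain

$$\mu_\tau(A)+\eta\ge\beta\,\alpha^{1+v(q-1)}.$$

The probability in the statement is $\alpha^v\mu_\tau(A)$, and the bound follows. ∎

**Lemma 4.** *There is a constant $C_2$ such that the following holds for $s\ge2$ and $0<\delta\le1$. Let $X_1<\dots<X_s$ be a $2$-reduced system in a model of $\Phi_0$, with blocks of size at least $(s/\delta)^{C_2}$. Then at most a $\delta$ fraction of its transversals induce non-expandable fragments.*

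*Proof.* For each pattern $b$, choose a function $F_b$ that computes the type of a tuple with pattern $b$ from its first $e_2(b)$ entries. On prefixes that begin no such tuple, its value is an arbitrary type of the right length.

Call $b$ *internal* if $b=(i,\dots,i)$ has length at least 2. For such a pattern, $F_b$ depends on two elements of $X_i$. For every other pattern, $F_b$ depends either on one element or on two elements of *different* blocks. We colour each pair $a<a'$ of $X_i$ by the list of the values $F_b(a,a')$ over the $r-1$ internal patterns of block $i$. This uses $q\le Q^r$ colours.

Let $Q'\ge1$ be a constant such that there are at most $Q's^v$ pairs $(I,T)$ in which $1\le|I|\le v$ and $T$ is a template on $I$. With $R$ and $\beta$ from Lemma 3, put

$$\gamma_0=\frac{\delta}{2Q's^v},\qquad\gamma_{j+1}=\tfrac12\beta\gamma_j^{vq+1},\qquad\eta=\gamma_v.$$

Then $1/\eta$ is bounded by a polynomial in $s/\delta$. We choose $C_2$ so that every block has at least $(2s/\delta)R(2/\eta)^q$ elements. By repeated use of Lemma 3, we cover all but a $\delta/(2s)$ fraction of each block by disjoint *cells*. Each cell has a colour with the property in that lemma.

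For a transversal $x$ whose entries all lie in cells, we define a template $T_x$. For an internal pattern $b$ of block $i$, we read $T_x(b)$ from the colour of the cell containing $x_i$. For any other pattern, $T_x(b)$ is $F_b(x_{b_1})$ or $F_b(x_{b_1},x_{b_2})$, as appropriate. If $b$ is strictly increasing, then $T_x(b)=\operatorname{tp}(x_{b_1},\dots,x_{b_p})$. So $T_x[l]$ is an expansion of the fragment induced by $x$. Note also that $(T_x)_I$ depends only on $x_I=(x_i)_{i\in I}$.

Suppose that the lemma fails. Then at least a $\delta/2$ fraction of the transversals lie in cells and are not expandable. By (2) and the pigeonhole principle, there is a pair $(I,T)$ with $T[v]\not\models\Phi_0$ such that the set

$$A=\{x_I:(T_x)_I=T\}$$

has density at least $\gamma_0$ in $\prod_{i\in I}X_i$. Hence $A$ has density at least $\gamma_0$ in some product of cells. We denote these cells by $U_1,\dots,U_t$, where $t=|I|$.

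Choose independent uniform tuples $Y_i\in U_i^v$ and elements $x_i\in U_i$. For $0\le j\le t$, let $p_j$ be the probability that $Y_1,\dots,Y_j$ are $v$-cliques in the colours of their cells and

$$Y_1\times\dots\times Y_j\times\{x_{j+1}\}\times\dots\times\{x_t\}\subseteq A.$$

Thus $p_0\ge\gamma_0$. Fix $Y_1,\dots,Y_j$ and $x_{j+2},\dots,x_t$, and apply the property of the cell $U_{j+1}$ to the set of those $x_{j+1}$ for which this event holds. Averaging and using Jensen's inequality gives

$$p_{j+1}\ge\beta p_j^{vq+1}-\eta.$$

Since $\eta\le\gamma_{j+1}$, induction shows that $p_j\ge\gamma_j$. In particular $p_t>0$. So there are $v$-cliques $Y_i\subseteq U_i$, in the colours of their cells, whose product lies in $A$.

Consider an increasing tuple in $\bigcup_iY_i$ with pattern $b$. If $b$ is internal, its type is $T(b)$ because of the colour of the clique. Otherwise, the entries that determine its type lie in different blocks. They therefore extend to an element of $\prod_iY_i\subseteq A$, and the type is again $T(b)$. So $\bigcup_iY_i$ induces a copy of $T[v]$, which violates $\Phi_0$. This is a contradiction. ∎

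**Proof of Theorem 1.** Put $\delta=\varepsilon/r$, and define

$$N_2=\big\lceil(s/\delta)^{C_2}\big\rceil,\qquad N_d=\Big\lceil2^{(sKN_{d-1}/\delta)^{C_1}}\Big\rceil\quad(3\le d\le r),$$

with $K$ from Lemma 2. Since $s/\varepsilon\ge2$, there is a constant $C$ such that $sN_r\le\exp_{r-2}((s/\varepsilon)^C)$.

Suppose that more than an $\varepsilon$ fraction of the size-$s$ fragments are not expandable, and let $f$ be the indicator of non-expandability. Choose disjoint sets $V_1,\dots,V_s$ of $N_r$ constants uniformly at random. A random transversal is then a uniform $s$-set, so some choice has $\bar f>\varepsilon$. We order the constants to make this choice a block system.

After $r-2$ applications of Lemma 2, we have a $2$-reduced subsystem with blocks of size $N_2$ and $\bar f>\varepsilon-(r-2)\delta>\delta$. This contradicts Lemma 4. ∎

### Realizability

**Proof of Theorem 2.** Let $\Gamma$ be an example of size $s\ge k$, and let $\Gamma'$ be an expansion of it. A random $k$-tuple of distinct constants of $\Gamma'$ contains two copies of one constant with probability at most $\binom k2/s$. Conditioned on the complementary event, it induces the same law as a random $k$-tuple of distinct constants of $\Gamma$. As in Kuželka et al. (2018), it follows that

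$$\|\sigma(\Gamma')-\sigma(\Gamma)\|\le k^2/(2s).\tag{6}$$

If $\Gamma$ is expandable, take admissible expansions whose levels tend to infinity. Any limit point of their marginals lies in $\mathcal P_\infty$, so $\operatorname{dist}(\sigma(\Gamma),\mathcal P_\infty)\le k^2/(2s)$.

Put $s=\lfloor\rho(m)^{1/(2C)}\rfloor$ and $c=1/(4C)$. Choose $m_0$ so that $s\ge2$ and $2/s\le\rho(m)^{-c}$ for $m\ge m_0$. Let $\Upsilon\in\Pi_m$. By Theorem 1 with $\varepsilon=1/s$, all but a $1/s$ fraction of its size-$s$ fragments are expandable. In particular, every $\Pi_n$ is nonempty, and so is $\mathcal P_\infty$.

If $s<k$, the claimed bound exceeds 1. Otherwise, we average over the fragments and use the convexity of the distance to $\mathcal P_\infty$:

$$\operatorname{dist}(\sigma(\Upsilon),\mathcal P_\infty)\le\frac1s+\frac{k^2}{2s}\le k^2\rho(m)^{-c}.$$

By convexity, the same bound holds on all of $\mathcal P_m$.

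For the last assertion, write $\varepsilon'=k^2\rho(m)^{-c}$ and let $\mathcal B$ be the unit ball. If $\theta+(\eta+\varepsilon')\mathcal B\subseteq\mathcal P_m\subseteq\mathcal P_\infty+\varepsilon'\mathcal B$, then comparing support functions gives $\theta+\eta\mathcal B\subseteq\mathcal P_\infty$. ∎

**Proof of Proposition 3.** A random size-$m$ fragment violates $\Phi_0$ with probability at most $\binom mv m^{-v-1}\le1/m$. Every other size-$m$ fragment has its marginals in $\mathcal P_m$. The claim follows by averaging over the fragments. ∎

**Proof of Theorem 4.** We use unary predicates $\mathit{src}$ and $\mathit{snk}$ (sources and sinks), binary predicates $<$ and $e$, and an $r$-ary predicate $R$. For an $(r-1)$-tuple $\bar X$, we abbreviate

$$\mathit{flip}(\bar X;Z,Z')\ :=\ \neg R(\bar X,Z)\wedge R(\bar X,Z').$$

The hard rules say that $<$ is a strict linear order and that, for all values of the variables,

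$$\mathit{src}(Z)\to\neg R(\bar X,Z),\qquad\mathit{snk}(Z)\to R(\bar X,Z),$$

$$\big(X_1<\dots<X_r\wedge e(Z,Z')\big)\to\neg\big(\mathit{flip}(X_1,\dots,X_{r-1};Z,Z')\wedge\mathit{flip}(X_2,\dots,X_r;Z,Z')\big).$$

A linear order with all other predicates empty is a model, so $\mathcal P_\infty\ne\emptyset$. The idea is that the rules forbid short paths from a source to a sink in large models, and that marginals can certify such a path through conservation of flow.

*The statistic.* Define

$$w(z,z')=\mathbf 1[e(z,z')]+\mathbf 1[\mathit{snk}(z)\wedge\mathit{src}(z')].$$

In an example of size $n$, let $g(z)=\frac1n\sum_{z'}\big(w(z,z')-w(z',z)\big)$. Let $a$ be the fraction of sources times the fraction of sinks, and put

$$\Psi=a^2-\frac1n\sum_zg(z)^2.$$

This is the average, over all 4-tuples of constants, of a fixed bounded function of their $e$-, $\mathit{src}$- and $\mathit{snk}$-atoms. Restricting to tuples of distinct constants changes it by $O(1/n)$.

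For Model B, let $\Phi$ list the complete descriptions of these atoms on four variables. For Model A, let it list, for each description, the sentence saying that no four distinct constants fit it. In both cases, there is a fixed affine function $\ell$ with $\ell(\sigma(\Upsilon))=\Psi+O(1/n)$.

*Large models.* Fix $t\ge1$. Suppose that a model has an $e$-path $z_0,\dots,z_{t'}$ from a source to a sink, with $t'\le t$. For each increasing $(r-1)$-tuple $\bar x$, the atom $R(\bar x,z_0)$ is false and $R(\bar x,z_{t'})$ is true. We may therefore colour $\bar x$ by an index $j\in[t']$ for which $\mathit{flip}(\bar x;z_{j-1},z_j)$ holds. By the last rule, no $r$-set is monochromatic. Ramsey's theorem then shows that there is no such path when $n$ is large in terms of $t$.

For such $n$, let $D_j$ be the set of constants reachable from a source in at most $j$ steps. Some $0\le j<t$ satisfies $|D_{j+1}\setminus D_j|\le n/t$. The set $D_j$ contains all sources and no sinks. So the total $w$-weight leaving it is at most $n^2/t$, and the total weight entering it is at least $an^2$. Hence

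$$\frac1n\sum_{z\in D_j}g(z)\le\frac1t-a.$$

The mean of $|g|$ is thus at least $a-1/t$, and the mean of $g^2$ is at least $a^2-2/t$. This gives $\Psi\le2/t$. Letting $n$ and then $t$ tend to infinity, we conclude that $\ell\le0$ on $\mathcal P_\infty$.

*A model of size $m$.* Call a colouring $\kappa$ of the increasing $d$-tuples of $[m]$ *proper* if $\kappa(x_1,\dots,x_d)\ne\kappa(x_2,\dots,x_{d+1})$ whenever $x_1<\dots<x_{d+1}$. For $d=1$, there is a proper colouring with $m$ colours.

Given a proper colouring of $d$-tuples with $t$ colours, write the colours in binary. Colour $(x_1,\dots,x_{d+1})$ by the first position at which $\kappa(x_1,\dots,x_d)$ and $\kappa(x_2,\dots,x_{d+1})$ differ, together with the bit of the former in that position. If two consecutive $(d+1)$-tuples receive the same position, they receive different bits. So this is a proper colouring with at most $2\lceil\log t\rceil$ colours. After $r-2$ steps, we have a proper colouring $\kappa$ of $(r-1)$-tuples with values in $[t]$, where $t=O(\rho(m))$. We set $\kappa=1$ on tuples that are not increasing.

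Choose disjoint sets $Z_0,\dots,Z_t\subseteq[m]$, each of size $\lfloor m/(t+1)\rfloor$. Let $Z_0$ be the sources, let $Z_t$ be the sinks, and let $e=\bigcup_{j=1}^tZ_{j-1}\times Z_j$. Let $R(\bar x,z)$ hold exactly when $z\in Z_j$ for some $j\ge\kappa(\bar x)$. A tuple $\bar x$ flips along an edge from $Z_{j-1}$ to $Z_j$ exactly when $\kappa(\bar x)=j$. So, with the usual order on $[m]$, all the rules hold.

The weight $w$ describes a directed cycle of layers of equal size, and so $g\equiv0$. Thus $\Psi=a^2\ge(2t+2)^{-4}$ for large $m$. As $r\ge3$, the error $O(1/m)$ is negligible, and $\ell(\sigma(\Upsilon))=\Omega(\rho(m)^{-4})$. The theorem follows because $\ell$ is Lipschitz and nonpositive on $\mathcal P_\infty$. ∎

### Entropy

**Proof of Theorem 5.** We enlarge $v$ so that $v\ge k$. We may assume that $P$ is invariant under permutations of $[m]$, since symmetrizing preserves the marginals and does not decrease the entropy. Let $\omega\sim P$, and write $\omega_e$ for the type of a nonempty set $e$ of at most $r$ constants.

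*Step 1: approximate independence.* Let $\mathcal F_t$ be the collection of all $\omega_e$ such that $|e|<r$ or $e$ meets $[t]$. For an $r$-set $e$ disjoint from $[t]$, put $a_t=H(\omega_e\mid\mathcal F_t)$. By symmetry, this does not depend on $e$. It is nonincreasing in $t$ and lies in $[0,\log Q]$. So there is $t\le v\lceil\sqrt m\rceil$ with $a_t-a_{t+v}=O(m^{-1/2})$.

Since $\mathcal F_t$ consists of $O(m^{r-1/2})$ types, subadditivity gives

$$H(P)\Big/\binom mr\le a_t+O(m^{-1/2}).\tag{7}$$

Let $p_e$ be the law of $\omega_e$ given $\mathcal F_t$. Let $I$ be disjoint from $[t]$ with $|I|\le v$, and let $e$ be an $r$-subset of $I$. Every other $r$-subset of $I$ meets $I\setminus e$. By symmetry, the entropy of $\omega_e$ given $\mathcal F_t$ and the types of these other subsets is therefore at least $a_{t+v}$. The chain rule and Pinsker's inequality now give

$$\mathbb E\ d_{\mathrm{TV}}\Big(\operatorname{law}\big((\omega_e)_{e\in\binom Ir}\mid\mathcal F_t\big),\ \bigotimes_{e\in\binom Ir}p_e\Big)=O(m^{-1/4}).\tag{8}$$

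*Step 2: palettes.* Define $\delta>0$ by $\delta^{2^v}=m^{-1/8}$. The *palette* of an $r$-set $e$ consists of the types that have probability at least $\delta$ under $p_e$. It is nonempty for large $m$. The palette of a smaller set is $\{\omega_e\}$. All palettes are determined by $\mathcal F_t$.

Call $I$ *safe* if every example on $I$ whose types come from the palettes satisfies $\Phi_0$. If $|I|\le v$ and $I$ is unsafe, then the product measure in (8) gives mass at least $m^{-1/8}$ to an impossible outcome. By Markov's inequality, this happens with probability $O(m^{-1/8})$. Fix a set $D\subseteq[m]\setminus[t]$ of size $m'=\lfloor m^{1/(16v)}\rfloor$. With probability $1-O(m^{-1/16})$, all its subsets of size at most $v$ are safe.

A system of palettes is itself an example in a new language of arity at most $r$. This language has one $p$-ary predicate for each type of $p$-tuples, saying that the type is allowed. A finite set $\Phi_0^*$ of hard rules expresses that palettes are nonempty, that they are consistent under reordering of a tuple, and that all sets of at most $v$ constants are safe.

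Let $C^*$ be the constant of Theorem 1 for $\Phi_0^*$, and put $s=\lfloor\rho(m')^{1/(2C^*)}\rfloor$. For large $m$, this is at least a fixed positive power of $\rho(m)$. Choose a uniform $s$-set $\mathcal S\subseteq D$, independently of $\omega$. By Theorem 1, with probability $1-O(1/s)$ the palette system on $\mathcal S$ is expandable with respect to $\Phi_0^*$. We call this event *success*.

*Step 3: the new distribution.* Give each $j\in[n]$ an independent uniform label $g(j)\in\mathcal S$. Let $p'_e$ be $p_e$ conditioned on the palette of $e$. Then $d_{\mathrm{TV}}(p_e,p'_e)\le Q\delta$, and so $|H(p_e)-H(p'_e)|=O(\sqrt\delta)$.

On success, fix an admissible $n$-level expansion of the palette system, and identify $j$ with its constant $(g(j),j)$. A set of at most $r$ elements with distinct labels has the same palette as its set of labels. For each $r$-set $e\subseteq[n]$ with distinct labels, independently draw a type from $p'_{g(e)}$ and transport it to $e$ along $g$. For every other set of at most $r$ elements, choose any type in its palette. By safety, the resulting example lies in $\Pi_n$. On failure, output a fixed member of $\Pi_n$, which exists because success has positive probability. Let $P'$ be the law of the output.

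A fixed tuple of at most $v$ distinct elements of $[n]$ has distinct labels with probability $1-O(1/s)$. Given that it does, its labels form a uniform tuple of distinct elements of $D$, independent of $\mathcal F_t$. Failure has probability $O(1/s)$. Together with (1) and (8), this gives

$$\|\sigma(P')-\sigma(P)\|=O(1/s+\delta+m^{-1/4}).$$

Similarly, conditioning on $\mathcal F_t$, $\mathcal S$ and $g$, and using $\mathbb E\,H(p_e)=a_t$, we get

$$H(P')\Big/\binom nr\ge a_t-O(1/s+\sqrt\delta).$$

In view of (7), both claims hold for a small enough $c>0$. ∎

**Proof of Proposition 6.** Let $P$ be a permutation-invariant distribution on $\Pi_n$. Its restriction to $[m]$ has the same marginals. Each ground atom lies in at least $\binom{n-r}{m-r}$ of the $m$-subsets of $[n]$. By Shearer's inequality, the restriction therefore has entropy at least $H(P)\binom mr/\binom nr$. This shows that $\mathcal E_n(\theta)\le\mathcal E_m(\theta)$, and also that $\log|\Pi_n|/\binom nr$ is nonincreasing. Theorem 5, applied to the uniform distribution on $\Pi_m$, now gives the statement about $|\Pi_m|$.

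Put $\varepsilon=\rho(m)^{-c}$. Apply Theorem 5 to a distribution attaining $\mathcal E_m(\theta)$, and let $\theta'=\sigma(P')$. The point $\theta+(\eta/\varepsilon)(\theta-\theta')$ lies in $\mathcal P_\infty$, so it is realized by some $P''$ on $\Pi_n$. The mixture $(\eta P'+\varepsilon P'')/(\eta+\varepsilon)$ has marginals $\theta$. By concavity of entropy,

$$\mathcal E_n(\theta)\ge\frac{\eta}{\eta+\varepsilon}\big(\mathcal E_m(\theta)-\varepsilon\big).$$

Since $\mathcal E_m(\theta)=O(1)$ and $\eta\le1$, the claim follows. ∎

### Estimation

**Proof of Proposition 7.** We use the coupling of Kuželka et al. (2018). Draw $t=\lfloor m/k\rfloor$ independent uniform $k$-tuples of distinct constants of $\aleph$, and extend their union at random to a set of size $m$. By symmetry, this set is uniform, and given the set, each tuple is uniform within it. So $\sigma_i(\Upsilon)$ is a conditional expectation of the mean of $t$ independent $[0,1]$-valued variables with expectation $\sigma_i(\aleph)$. Hence

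$$\mathbb E\big(\sigma_i(\Upsilon)-\sigma_i(\aleph)\big)^2\le\frac1{4t}.\tag{9}$$

For (i), the choice of $\widehat\theta$ gives

$$\|\widehat\theta-\sigma(\aleph)\|\le2\|\sigma(\Upsilon)-\sigma(\aleph)\|+\Delta(n_\aleph).$$

By (9), the first term has expectation at most $\sqrt{h/t}$, and Theorem 2 bounds the second.

For (ii), Theorem 1 with $s=m$ and $\varepsilon=1/m$ shows that $\Upsilon$ is expandable with probability at least $1-1/m$. Combining this with (6) and (9) gives the bound. ∎
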